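# Tighter straps: Bootstrap coupling and uniform confidence bands for robust additive models with many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wild bootstrap for spline M-estimates in an additive model with $d$ components and knot spacing $H$. The score is odd, bounded and Lipschitz, as for Huber's loss. Under regularity conditions on the design, the error density and the approximation error, $d$ may be as large as $nH$ divided by a power of $\log n$. For symmetric, possibly heteroscedastic errors, we couple the bootstrap process with the estimation process, centered at the spline target, uniformly over all components. When the total approximation error is at most of the order of the standard error $(nH)^{-1/2}$, the coupling error is $\sqrt d/(nH)$ up to logarithms. This rate is attained in an example. With undersmoothing, the bootstrap bands cover all components simultaneously at the nominal level. The bands remain valid for asymmetric errors in the same range of $d$ if the covariates and the error are mutually independent.

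*AMS subject classifications:* 62G08, 62G09, 62G20, 62G35

*Keywords:* Nonparametric regression; Bootstrap; Confidence bands; Additive model; Robust statistics

## 1. Introduction

The shape of a fitted additive component can be judged only against a uniform confidence band. Extreme value approximations to such bands converge slowly, so the bootstrap is usually preferred. A direct way to justify it is coupling: one constructs the bootstrap process and a copy of the estimation process on one probability space and bounds their distance, see [21,25].

Consider i.i.d. observations from
$$Y=m(X)+\varepsilon,\qquad m(x)=m_0+\sum_{j=1}^d m_j(x_j),\qquad x\in[0,1]^d, \tag{1}$$
fitted by a spline M-estimate with knot spacing $H$. Two quantities govern the problem:
$$\sigma=(nH)^{-1/2},\qquad \kappa=\frac d{nH}. \tag{2}$$
The first is the order of the pointwise standard error of a component. The second is the order of the number $p$ of parameters divided by $n$.

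Härdle, Ritov and Wang [13] proposed a sign coupling for this model. For $H\sim n^{-1/5}$ and $d=O(n^{2/3})$, the additive part of their Theorem 3.1 bounds the coupling error by $H^2$ times a slowly increasing factor. At this spacing $H^2$ is of order $\sigma$, so that bound alone does not determine the coverage of a band. Their argument also invokes $(p\log n)^{3/2}/n\to0$, which requires $d=o(n^{7/15})$.

Similar limits on the dimension appear elsewhere. The normal approximation of [23] and the expansion and bootstrap theory of [20] need $p=o(n^{2/3})$. Uniform inference for series quantile and M-estimates is developed in [1,4,19]. These papers allow nonsmooth losses, but for splines their conditions require $p=o(n^{1/2})$ or less. For additive mean regression, [16] gives bands with $d$ fixed, and [12,18] treat large $d$ under sparsity. In correctly specified linear models with $p$ proportional to $n$, the law of M-estimates is studied in [9,27]. Single coordinates are shown to be asymptotically normal in [17] for smooth, strongly convex losses, while the usual bootstrap schemes fail [10]. We know of no published result on bands for robust additive fits with a nearly linear number of parameters.

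We obtain such a result for odd, bounded Lipschitz scores, under the conditions A1–A4 of Section 3. No sparsity is assumed, and the errors need no moments. Up to powers of $\log n$, the findings are as follows.

- For symmetric errors, the coupling error about the spline target is $\sqrt\kappa\,(\sigma+\delta)$, where $\delta$ is the total approximation error. With $H\asymp n^{-1/5}$ and $\delta=O(H^2)$, this gains a factor $\sqrt d\,n^{-2/5}$ over $H^2$, and $d$ may reach $n^{4/5}$. Neither the rate $\sigma\sqrt\kappa$ nor the range of $d$ can be improved.
- With undersmoothing, the bands are simultaneously valid for all components throughout this range. This holds for symmetric errors, and for asymmetric errors when the covariates and the error are mutually independent.

The check loss of quantile regression is not covered, and we do not revisit the kernel part of the theorem in [13].

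Section 2 sets up the estimate and the bootstrap. Section 3 contains the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Models and bootstrap confidence sets

### 2.1. The additive spline estimate

Every additive function is written as $u(x)=u_0+\sum_ju_j(x_j)$ with $\int_0^1u_j=0$. Put
$$\|u\|_2=\{E|u(X)|^2\}^{1/2},\qquad \|u\|_*=\|u\|_2+\max_{1\le j\le d}\|u_j\|_\infty .$$
The same notation applies to vector valued $u$, with $|\cdot|$ the Euclidean norm.

Fix an order $\nu\ge2$; linear splines have $\nu=2$. Let $\mathcal G$ consist of the additive functions whose components are splines of order $\nu$ on $H^{-1}$ equal intervals. For a convex loss $\rho$ with score $\psi=\rho'$, the estimate is
$$\hat m\in\arg\min_{u\in\mathcal G}\sum_{i=1}^n\rho\{Y_i-u(X_i)\}. \tag{3}$$

Let $w(x)=E\{\psi'(\varepsilon)\mid X=x\}$ and $\langle u,v\rangle=E\{w(X)u(X)v(X)\}$. The *spline target* $\bar m$ is the orthogonal projection of $m$ on $\mathcal G$ for this inner product. The total and the componentwise approximation errors are
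$$\delta=\inf_{u\in\mathcal G}\|m-u\|_*,\qquad \delta_\infty=\inf_{u\in\mathcal G}\max_j\|m_j-u_j\|_\infty .$$

### 2.2. The coupled bootstrap

Let $\hat\varepsilon_i=Y_i-\hat m(X_i)$, and let $Z_1,\dots,Z_n$ be i.i.d. uniform signs, independent of the data. As in [13], define
$$Y_i^*=\hat m(X_i)+Z_i|\hat\varepsilon_i|,\qquad Y_i^\#=m(X_i)+Z_i|\varepsilon_i|. \tag{4}$$
Applying (3) to these responses gives $\hat m^*$ and $\hat m^\#$. If the errors are conditionally symmetric, $\hat m^\#$ has the same law as $\hat m$.

Fix $\alpha\in(0,1)$. Let $\hat c$ be the $1-\alpha$ quantile of $\max_j\|\hat m_j^*-\hat m_j\|_\infty$ given the data. The bands are
$$\hat m_j(x)\pm\hat c,\qquad x\in[0,1],\quad j=1,\dots,d. \tag{5}$$

### 2.3. Why does the coupling stay tight?

A bound on the whole vector of coefficients is too crude when $d$ is large. We work with one value $\hat m_j(x)$ at a time and control it through its derivatives in the errors. This follows the use of Poincaré inequalities in [17] and the leave-one-out analysis in [9]. Three observations make it work here.

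First, an observation whose residual is zero has no effect on the fit. Deleting an observation, or reversing its bootstrap sign, can therefore be done by moving its error continuously. One derivative bound then controls the randomness of the errors, the design and the signs.

Second, the bootstrap estimate is an odd function of the signs. Its remainder is exactly centered, although the residuals are dependent.

Third, the approximation error destroys the corresponding symmetry of $\hat m$, and bounding the resulting bias is the main task. We show that the residuals do not accumulate at the kinks of $\psi$. As a result, the approximation error barely changes the leverage of any observation.

## 3. Main results

Put $\Gamma_n=(\log n)^\gamma$, where $\gamma$ is a sufficiently large absolute constant. The model may depend on $n$, while $\psi$, $\nu$ and the positive constants $c,C$ do not. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$.

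**Assumptions**

**A1.** The score $\psi$ is odd, Lipschitz and constant on $[M,\infty)$ for some $M>0$. Its derivative has bounded variation.

**A2.** We have $E\{\psi(\varepsilon)\mid X\}=0$, $w(X)\ge c$ and $E\{\psi^2(\varepsilon)\mid X\}\ge c$. The conditional density of $\varepsilon$ is at most $C$. For some $a_0\in[c,\infty]$, it vanishes outside $[-a_0,a_0]$ and is at least $c$ on $[-a_0,a_0]\cap[-M-c,M+c]$.

**A3.** The marginal densities of $X$ lie in $[c,C]$. Bounded additive functions $u$ satisfy:

1. $c\sum_j\int u_j^2\le\operatorname{Var}u(X)\le C\sum_j\int u_j^2$;
2. if $u_j=0$, the conditional second moment of $u(X)$ given the $j$th covariate is at most $C\|u\|_2^2$;
3. $\{E|u(X)|^q\}^{1/q}\le Cq\|u\|_*$ for all $q\ge2$, also for vector valued $u$.

**A4.** $H\to0$, $\kappa\le\Gamma_n^{-7}$ and $\delta\le C\sqrt\kappa$.

We distinguish two special cases.

**(S)** The conditional law of $\varepsilon$ given $X$ is symmetric about zero.

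**(I)** The error and the $d$ covariates are mutually independent.

A1 includes Huber's score. A2 permits heavy tails and heteroscedasticity without any smoothness in $x$. Conditions 1–3 of A3 hold for independent covariates, where condition 3 is Rosenthal's inequality in Hilbert space [22]. By a change of measure, they also hold whenever the density of $X$ relative to the product of its marginals lies between two positive constants.

If $\|m_j^{(\nu)}\|_\infty\le R_j$, standard spline approximation gives
$$\delta\le CH^\nu\Big(\sum_jR_j^2\Big)^{1/2},\qquad \delta_\infty\le CH^\nu\max_jR_j .$$
The uniform approximation bound used in [13, (A.15)] implies $\delta=O(H^2)$.

**Theorem 3.1.** *Assume A1–A4 and (S).*

*(a) With overwhelming probability,*
$$\max_{1\le j\le d}\ \sup_{x\in[0,1]}\big|(\hat m_j^\#-\bar m_j)(x)-(\hat m_j^*-\hat m_j)(x)\big|\le\Gamma_n\sqrt\kappa\,(\sigma+\delta). \tag{6}$$
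*Moreover, $\max_j\|\bar m_j-m_j\|_\infty\le C\delta$.*

*(b) Let $m=0$, let $X$ be uniform on $[0,1]^d$, and let $\varepsilon$ be uniform on $[-1,1]$ and independent of $X$. Take Huber's score with threshold $2$. There is $c'>0$ such that, for all large $n$ and each $j$ and $x$, the absolute difference in (6) exceeds $c'\sigma\sqrt\kappa$ with probability at least $c'$.*

**Theorem 3.2.** *Assume A1–A4, and let*
$$\mathcal R_n=\Big|P\Big(\max_j\|\hat m_j-m_j\|_\infty\le\hat c\Big)-(1-\alpha)\Big| .$$
*Then $\hat c\le C\sigma\sqrt{\log n}$ w.o.p., and for large $n$:*

*(a) under (S), $\ \mathcal R_n\le\Gamma_n\sqrt\kappa+C\delta\sqrt{nH\log n}$;*

*(b) under (I), $\ \mathcal R_n\le\Gamma_n\kappa^{1/6}+C\delta_\infty\sqrt{nH\log n}$;*

*(c) in general, $\ \mathcal R_n\le\Gamma_n\{\kappa^{1/6}+d/\sqrt{nH}\}+C\delta\sqrt{nH\log n}$.*

**Remark 1.** Take $H\asymp n^{-1/5}$ and $\delta=O(H^2)$, as in [13]. The bound (6) is of order $n^{-4/5}\Gamma_n$ for fixed $d$, and of order $H^2n^{-1/15}\Gamma_n$ for $d\asymp n^{2/3}$. By the Borel–Cantelli lemma it holds almost surely for large $n$. Centering at $m_j$ gives $O(H^2)$, with no slowly increasing factor. The range of $d$ is optimal up to logarithms, because for $\kappa\ge1$ there are more parameters than observations.

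**Remark 2.** Take linear splines and $H\asymp n^{-1/5}/\log n$. Under (I), suppose only that $\max_j\|m_j''\|_\infty\le C$. Then the bands (5) have simultaneous coverage tending to $1-\alpha$ and width $O(n^{-2/5}\log n)$, for $d$ up to $n^{4/5}$ divided by a power of $\log n$. Under (S) the same holds if $\sum_j\|m_j''\|_\infty^2\le C$. The extra term in (c) is the ratio $\kappa/\sigma$. It reflects the bias of order $p/n$ under asymmetric errors noted in [14].

**Remark 3.** Convexity of $\rho$ is used only to identify the global minimizer. Under (S) and A1–A4, the results extend to redescending scores such as Tukey's biweight. For $\hat m$ and $\hat m^\#$, restrict (3) to functions within $1/\log n$, at the design points, of the Huber fit to the same sample. For $\hat m^*$, use the same neighborhood of $\hat m$. See Section A.4.

## 4. Conclusion

For bounded Lipschitz scores and symmetric errors, the sign coupling is accurate to a fraction $\sqrt\kappa$ of the standard error, up to logarithms and the approximation error. This yields simultaneous bands with almost as many parameters as observations. Mutual independence can replace symmetry for the bands. We have not optimized the logarithmic powers, and it remains open whether the check loss allows the same range of $d$.

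## Appendix. Proofs

Write
$$K=1/H,\qquad L=\log n,\qquad r=L^{11}\sqrt\kappa,$$
and take $n$ large. The symbol $\Gamma$ denotes a power of $L$ with an absolute exponent. Like $c$ and $C$, it may change from line to line. Finitely many exponents occur and none depends on $\gamma$, so by A4 we may take $\Gamma\sqrt\kappa$ to be small. Note that $1/n\le\sigma^2\le\sigma\sqrt\kappa\le\kappa$.

For a random variable, $\|F\|_q=(E|F|^q)^{1/q}$. We use $P(|F|>e\|F\|_q)\le e^{-q}$. For $q\ge L$, a maximum of polynomially many variables costs only a constant factor in $\|\cdot\|_q$.

### A.1. Preliminaries

Let $\|\cdot\|$ be the norm of $\langle\cdot,\cdot\rangle$, which is equivalent to $\|\cdot\|_2$. Define $\phi_x,\ell_{j,x}\in\mathcal G$ by
$$\langle\phi_x,u\rangle=u(x),\qquad\langle\ell_{j,x},u\rangle=u_j(x),\qquad u\in\mathcal G .$$
Put $\phi_i=\phi_{X_i}$ and $b=m-\bar m$, so that $b\perp\mathcal G$.

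**Lemma 1.**

*(a) $\|\phi_x\|^2\le CdK$ and $cK\le\|\ell_{j,x}\|^2\le CK$. In particular, $\|u\|_*\le C\sqrt K\|u\|$ on $\mathcal G$.*

*(b) $E|\ell_{j,x}(X)u(X)|\le C\|u\|_*$ for every bounded additive $u$.*

*(c) $\|b\|_*\le C\delta$. Under (I), $\ell_{j,x}$ is a mean zero function of the $j$th covariate, and $\max_j\|b_j\|_\infty\le C\delta_\infty$.*

*Proof.* A univariate spline satisfies $\|v\|_\infty^2\le CK\int v^2$. Together with A3(1) and $|u(x)|\le|Eu(X)|+2\sum_j\|u_j\|_\infty$, this gives the upper bounds in (a). For the lower bound, test on a B-spline whose value at $x$ is at least $1/\nu$, minus its integral.

For (b), let $k_x$ be the spline in the $j$th covariate with $\langle k_x,v\rangle=v(x)$ for all such splines $v$. The Gram matrix of the B-splines is banded and well conditioned, so the entries of its inverse decay geometrically away from the diagonal [8]. Hence $\int|k_x|\le C$. For $u\in\mathcal G$, conditions A3(1) and A3(2) give
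$$|\langle k_x-\ell_{j,x},u\rangle|=|\langle k_x,u-u_j\rangle|\le C\|u\| .$$
Thus $\|k_x-\ell_{j,x}\|\le C$. For any bounded additive $u$, the same conditions give $E|k_xu|\le C(\|u_j\|_\infty+\|u\|_2)$. The Cauchy–Schwarz inequality completes (b).

For $u\in\mathcal G$ we have $\|\bar m-u\|\le\|m-u\|$ and $(\bar m-u)_j(x)=\langle\ell_{j,x},m-u\rangle$. So (b) gives the first claim of (c). Under (I), $w$ is constant, and the constants and the $d$ spaces of mean zero splines are mutually orthogonal. Hence $\ell_{j,x}$ lies in the $j$th of these spaces, and the last inner product equals $\langle\ell_{j,x},m_j-u_j\rangle$. ∎

Let $\mathcal L$ be the set of all $\ell_{j,x}$ with $x$ a multiple of $n^{-3}$. Since $\|u_j'\|_\infty\le CK\|u_j\|_\infty$ on $\mathcal G$,
$$\max_{\ell\in\mathcal L}|\langle\ell,u\rangle|\ge(1-Cn^{-2})\max_j\|u_j\|_\infty . \tag{7}$$
So uniform bounds need only be proved over $\mathcal L$.

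Take $\psi'$ to be the average of its one-sided limits; it is even. Put $\Lambda=\sup|\psi'|$, and let $\omega(e,z)$ be the mass of $[e-z,e+z]$ under the measure $|d\psi'|$. On that interval, all values of $\psi'$ and all difference quotients of $\psi$ are within $\omega(e,z)$ of each other. Also
$$\int\omega(e,z)\,de\le Cz,\qquad E\{\omega(\varepsilon,z)\mid X\}\le Cz . \tag{8}$$

**Truncated scores.** Let $c_0$ be a small constant, restricted further in Lemma 3. Choose an even Lipschitz function $\chi$ with $|\chi|\le\Lambda$ and $\int|\chi-\psi'|\le Cc_0$, vanishing for $|e|\le c_0$ and for $|e|\ge M+c_0$. A moving average of $\psi'$ times a cutoff will do. Let $\pi(t)$ be $t$ clipped to $[-r,r]$, and put
$$\Psi(e,t)=\psi\{e+\pi(t)\}+\chi(e)\{t-\pi(t)\},\qquad \Psi^*(e,t)=\psi\{e+\pi(t)\}+\Lambda\{t-\pi(t)\}.$$
Both equal $\psi(e+t)$ for $|t|\le r$. Their slopes in $t$ are at most $\Lambda$ in absolute value, and at least
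$$\underline D(e)=\psi'(e)-\omega(e,c_0)-|\chi(e)-\psi'(e)| .$$
For small $c_0$ we have $E\{\underline D(\varepsilon)\mid X\}\ge w(X)/2$.

**The event $\mathcal E$.** Let $S_1,\dots,S_n$ be i.i.d. uniform signs, independent of the data. For weights $a_i$, write $\Sigma[a_i]=n^{-1}\sum_ia_i\,\phi_i\otimes\phi_i$. For bounded weights that are a fixed function of $(X_i,\varepsilon_i,S_i)$, the matrix Bernstein inequality [26] and Lemma 1(a) give
$$P\big(\|\Sigma[a_i]-E\Sigma[a_i]\|>r\big)\le CdK\exp(-cr^2/\kappa).$$
Let $\mathcal E$ be the event that this deviation is at most $r$ for the six weights in (9). Then $P(\mathcal E^c)\le\exp(-L^6)$, and on $\mathcal E$,
$$\begin{gathered}\Sigma[1]\preceq CI,\qquad \Sigma[\underline D(\varepsilon_i)]\succeq I/3,\qquad cI\preceq\Sigma[\psi^2(\varepsilon_i)]\preceq CI,\\ \|\Sigma[\psi'(\varepsilon_i)]-I\|+\|\Sigma[S_i\psi'(\varepsilon_i)]\|+\|\Sigma[\omega(\varepsilon_i,2r)]\|\le Cr .\end{gathered} \tag{9}$$

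**Truncated fits.** For $J\subset\{1,\dots,n\}$, put
$$\Xi^J(u)=n^{-1}\sum_{i\notin J}\Psi\{\varepsilon_i,b(X_i)-u(X_i)\}\phi_i .$$
Suppose that $\Sigma[\underline D(\varepsilon_i)1(i\notin J)]\succeq I/8$. Then $-\Xi^J$ is the gradient of a strongly convex function on $\mathcal G$. Its unique zero $g^J$ satisfies
$$\|g^J-u\|\le8\|\Xi^J(u)\|,\qquad u\in\mathcal G. \tag{10}$$
Otherwise put $g^J=0$. One observation contributes at most $C\kappa$ to $\Sigma$. So on $\mathcal E$ the condition holds for all $|J|\le L^3$, even after one error has been changed. Write
$$g=g^\emptyset,\quad \mu=Eg,\quad t_i=b(X_i)-g(X_i),\quad e_i=\varepsilon_i+\pi(t_i),\quad T=\max_i|t_i| .$$
By (10) and Lemma 1(a), on $\mathcal E$ and for $|J|\le L^3$,
$$\|g-g^J\|_*\le C|J|(1+T)\sigma\sqrt\kappa,\qquad \sup_x|g(x)-g^J(x)|\le C|J|(1+T)\kappa . \tag{11}$$

When $\Sigma[\underline D(\varepsilon_i)]\succeq I/8$, let $g^*$ be the zero of
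$$u\mapsto n^{-1}\sum_i\Psi^*\{S_ie_i,-u(X_i)\}\phi_i .$$
It is unique because $\psi'$ is even and $2r\le c_0$, so the slopes are again at least $\underline D(\varepsilon_i)$. Otherwise put $g^*=0$. Reversing all signs reverses $g^*$, so $g^*$ has mean zero given the data. Finally, put
$$T^*=\max_i|g^*(X_i)|,\qquad U=n^{-1}\sum_i\psi(\varepsilon_i)\phi_i,\qquad U^*=n^{-1}\sum_iS_i\psi(\varepsilon_i)\phi_i .$$

All these fits are bounded by a power of $n$, by strong convexity. Events of probability $O(n^{-D})$ for every $D$ therefore contribute less than $1/n$ to the expectations below, and we omit such terms. The same applies to $\mathcal E^c$ in $\|\cdot\|_q$ for $q\le L^4$.

### A.2. Linear expansions

The next lemma is a martingale bound of the type used in [2,15]. Let $E_i$ integrate out $\varepsilon_i$ given all other variables.

**Lemma 2.** *Let the pairs $(V_i,\varepsilon_i)$ be independent, and let $F$ be a bounded function of them. Suppose that $|F-F_i|\le\xi_i+E_i\xi_i$, where $\xi_i\ge0$ and $F_i$ does not depend on the $i$th pair. Then for $q\ge2$,*
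$$\|F-EF\|_q\le Cq^{3/2}\Big\|\Big(\sum_i\xi_i^2\Big)^{1/2}\Big\|_q .$$

*Proof.* Let $\mathcal F_i$ be generated by the first $i$ pairs. The $i$th martingale difference $d_i$ of $F$ equals that of $F-F_i$, so
$$|d_i|\le E(\xi_i\mid\mathcal F_i)+E(\xi_i\mid\mathcal F_{i-1},V_i)+2E(\xi_i\mid\mathcal F_{i-1}).$$
Burkholder's inequality [3], which also holds in Hilbert space, states that $\|\sum d_i\|_q\le q\|(\sum|d_i|^2)^{1/2}\|_q$. For any filtration $(\mathcal A_i)$, the dual Doob inequality [11] states that $\|\sum E(\xi_i^2\mid\mathcal A_i)\|_{q/2}\le(q/2)\|\sum\xi_i^2\|_{q/2}$. Apply it, with Jensen's inequality, to the three filtrations above. ∎

Fix a point of $\mathcal E$ and vary $\varepsilon_i$ alone. By strong convexity, $g$ and $g^*$ are Lipschitz in $\varepsilon_i$. The chain rule for scalar Lipschitz functions holds almost everywhere with any fixed versions of the derivatives [24]. It gives
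$$\partial_ig=n^{-1}\alpha_iA^{-1}\phi_i,\qquad \partial_ig^*=n^{-1}(A^*)^{-1}\big(S_i\alpha_i^*\phi_i-\alpha_iBA^{-1}\phi_i\big), \tag{12}$$
where
$$\begin{aligned}\alpha_i&=\partial_e\Psi(\varepsilon_i,t_i),& A&=\Sigma[\partial_t\Psi(\varepsilon_i,t_i)],\\ \alpha_i^*&=\partial_e\Psi^*\{S_ie_i,-g^*(X_i)\},& A^*&=\Sigma[\partial_t\Psi^*\{S_ie_i,-g^*(X_i)\}],\end{aligned}$$
and $B=\Sigma[S_i\alpha_i^*1(|t_i|\le r)]$. We take (12) as the definition of $\partial_ig$ and $\partial_ig^*$ whenever $\Sigma[\underline D(\varepsilon_i)]\succeq I/8$, and set both to zero otherwise. We have $|\alpha_i|\le C(1+T)$ and $|\alpha_i^*|\le\Lambda$, and both vanish for $|\varepsilon_i|>M+2c_0$.

Now put
$$e_i^\circ=-\pi\{b(X_i)-g^{\{i\}}(X_i)\},$$
which does not depend on $(\varepsilon_i,S_i)$. At $\varepsilon_i=e_i^\circ$, the $i$th term of $\Xi^\emptyset(g^{\{i\}})$ vanishes. At that point $g=g^{\{i\}}$ and $e_i=0$, so $g^*$ does not depend on $S_i$.

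Let $F$ be a linear functional of $g$, $g^*$, $g-U$ or $g^*-U^*$. Integrating from $e_i^\circ$ to $\varepsilon_i$ and using the lower density bound in A2, we obtain, almost surely on $\mathcal E$,
$$\big|F-F|_{\varepsilon_i=e_i^\circ}\big|\le CE_i|\partial_iF| . \tag{13}$$

**Lemma 3.** *$P\{\max(T,T^*)>r/2\}\le2\exp(-L^4)$. Also, $\max_j\|g_j-\mu_j\|_\infty\le\Gamma\sigma$ w.o.p.*

*Proof.* Let $q=L^4$ and $N=1+\|T\|_q$.

*Step 1: fluctuations.* For $v\in\mathcal G$, (9) and (12) give, on $\mathcal E$,
$$\sum_i\langle v,\partial_ig\rangle^2+\sum_i\langle v,\partial_ig^*\rangle^2\le C(1+T)^2\|v\|^2/n . \tag{14}$$
Apply Lemma 2 to $F=\langle v,g\rangle$, with $V_i=(X_i,S_i)$, $F_i=\langle v,g^{\{i\}}\rangle$ and $\xi_i=C|\partial_iF|+n^C\|v\|1_{\mathcal E^c}$. Its hypothesis is (13). Taking $v\in\mathcal L$ yields
$$\big\|\max_j\|g_j-\mu_j\|_\infty\big\|_q\le Cq^{3/2}N\sigma . \tag{15}$$
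By (10) with $u=0$, on $\mathcal E$,
$$\|g\|\le C\|U\|+C\Big\{n^{-1}\sum_ib(X_i)^2\Big\}^{1/2}.$$
Burkholder's inequality, A3(3) and A4 bound the $q$th moment norm of the right side by $Cq\sqrt\kappa$. Hence
$$\|\mu\|\le Cq\sqrt\kappa,\qquad\big\|\,\|g-\mu\|_*\big\|_q\le Cq^{3/2}N\sqrt\kappa . \tag{16}$$

*Step 2: the mean.* Let $\ell=\ell_{j,x}$, $h=g^{\{1\}}$ and $t=b(X_1)-h(X_1)$. The function $h$ is independent of the first observation. The estimating equation and exchangeability give $E\{\ell(X_1)\Psi(\varepsilon_1,t_1)\}=0$, up to an omitted term.

Since $E|\ell(X)|\le C$ and $|\ell|\le Cn$, we have $\|\ell(X)\|_{q/(q-1)}\le C$. By (11) and Hölder's inequality, replacing $t_1$ by $t$ therefore costs at most $C\kappa N$. By A2 and (8),
$$\big|E\{\Psi(\varepsilon_1,t)\mid X_1,h\}-w(X_1)t\big|\le C_1\{\pi(t)^2+c_0|t-\pi(t)|\},$$
where $C_1$ does not depend on $c_0$. Since $b\perp\mathcal G$, we have $E\{\ell(X_1)w(X_1)t\}=-Eh_j(x)$. Using (11) once more,
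$$|\mu_j(x)|\le C_1E\big[|\ell(X_1)|\{\pi(t)^2+c_0|t-\pi(t)|\}\big]+C\kappa N . \tag{17}$$
The expression in braces is at most $c_0|t|$. By Lemma 1(b), the first term is at most $C_2c_0E\|b-h\|_*$, with $C_2$ independent of $c_0$. Choose $c_0\le1/(2C_2)$. Then (11), (16) and (17) give
$$\|\mu\|_*\le\|\mu\|_*/2+Cq^{3/2}N\sqrt\kappa .$$

*Step 3: localization.* Apply A3(3) conditionally on $g^{\{i\}}$. With (11), (16) and Step 2,
$$\|t_i\|_q\le Cq\big\|\,\|b-g^{\{i\}}\|_*\big\|_q+C\kappa N\le Cq^{5/2}N\sqrt\kappa .$$
Thus $\|T\|_q\le CL^{10}\sqrt\kappa\,(1+\|T\|_q)$. As $\|T\|_q$ is finite, it is at most $CL^{10}\sqrt\kappa$, and $N\le2$.

For $T^*$, apply Lemma 2 conditionally on the design, with $V_i=S_i$ and $F=\langle\phi_k,g^*\rangle$. Take $F_i$ to be the value of $F$ at $(\varepsilon_i,S_i)=(e_i^\circ,1)$, and $\xi_i$ as in Step 1. The conditional mean of $F$ is zero. By (13) and (14), after integrating over the design, $\|T^*\|_q\le Cq^{3/2}\sqrt\kappa$. Markov's inequality and (15) finish the proof. ∎

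Put $\mathcal N=\mathcal E\cap\{\max(T,T^*)\le r/2\}$.

**Lemma 4.** *With overwhelming probability,*
$$\max_j\|g_j-\mu_j-U_j\|_\infty+\max_j\|g_j^*-U_j^*\|_\infty\le\Gamma\sigma\sqrt\kappa .$$

*Proof.* On $\mathcal N$, both $\alpha_i$ and $\alpha_i^*$ are within $\omega(\varepsilon_i,2r)$ of $\psi'(\varepsilon_i)$, and $A=\Sigma[\alpha_i]$, $A^*=\Sigma[\alpha_i^*]$. By (9),
$$\|A-I\|+\|A^*-I\|+\|B\|\le Cr .$$

Fix $\ell\in\mathcal L$, and let $F$ be $\langle\ell,g-U\rangle$ or $\langle\ell,g^*-U^*\rangle$. In the first case put $v_1=(A^{-1}-I)\ell$ and $v_2=0$. In the second put $v_1=\{(A^*)^{-1}-I\}\ell$ and $v_2=A^{-1}B(A^*)^{-1}\ell$. On $\mathcal N$ these functions have norm at most $Cr\sqrt K$, and (12) gives
$$n|\partial_iF|\le C|v_1(X_i)|+C|v_2(X_i)|+\omega(\varepsilon_i,2r)|\ell(X_i)| .$$
By (8), $E_i$ of the last term is at most $Cr|\ell(X_i)|$.

Define $F_i$ as in Lemma 3, with the $i$th summand of $U$ or $U^*$ deleted. At $\varepsilon_i=e_i^\circ$, that summand contributes at most $\Lambda r|\ell(X_i)|/n$ to $F$. By (13), Lemma 2 applies with
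$$\xi_i=Cn^{-1}\{|v_1(X_i)|+|v_2(X_i)|+r|\ell(X_i)|\}1_{\mathcal N}+n^C1_{\mathcal N^c}.$$
In the second case it is applied conditionally on the design.

On $\mathcal N$ we have $\sum_i\xi_i^2\le Cr^2\sigma^2$. Take $q=L^2$, so that $\mathcal N^c$ contributes at most $n^C\exp(-L^2)$. The mean of $F$ is $\langle\ell,\mu\rangle$ in the first case and zero in the second. Markov's inequality and (7) give the claim. ∎

### A.3. The bias

**Lemma 5.** *The quantity $\max_j\|\mu_j\|_\infty$ is at most*

*(a) $\Gamma\sqrt\kappa\,(\sigma+\delta)$ under (S);*

*(b) $\Gamma\sqrt\kappa\,(\sigma+\delta_\infty)$ under (I);*

*(c) $\Gamma\kappa$ in general.*

*Proof of (c).* By Lemma 3 and (11), the variable $t$ in (17) satisfies $|t|\le r$ w.o.p. So (17) is at most $Cr^2+C\kappa$.

*Proof of (b).* Let $\ell=\ell_{j,x}$, and let $y$ be the $j$th coordinate of $X_1$. Replace $y$ by an independent copy $y'$, and mark quantities from the new sample with a prime. The new sample is independent of $y$, so $E\{\ell(y)\psi(e_1')\}=0$ by Lemma 1(c). Also $E\{\ell(y)\psi(e_1)\}=0$ up to an omitted term, by exchangeability.

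Put $v=b_j-g_j$. By Lemmas 1 and 3, w.o.p.,
$$\|v\|_\infty\le V:=C\delta_\infty+\|\mu_j\|_\infty+\Gamma\sigma .$$
Insert $g$ in the new estimating equation. As $\|\phi_1-\phi_1'\|\le C\sqrt K$, (10) gives
$$\|g-g'\|\le Cn^{-1}(\sqrt K+\sqrt{dK}\,V)$$
w.o.p. Hence $e_1-e_1'=v(y)-v(y')+O(\sigma\sqrt\kappa+\kappa V)$.

By (11), we may replace $v$ here by $\bar v=b_j-h_j$, where $h=g^{\{1\}}$. Both $e_1$ and $e_1'$ are within $r$ of $\varepsilon_1$. Thus, w.o.p.,
$$\psi(e_1)-\psi(e_1')=\psi'(\varepsilon_1)\{\bar v(y)-\bar v(y')\}+O\{\omega(\varepsilon_1,r)V+\kappa V+\sigma\sqrt\kappa\}.$$
Multiply by $\ell(y)$ and take expectations. Since $h$ is independent of $(\varepsilon_1,y,y')$, the main term gives $\langle\ell,b_j\rangle-Eh_j(x)=-Eh_j(x)$. With (8) and (11), we get $\|\mu_j\|_\infty\le CrV+C\sigma\sqrt\kappa$. This proves (b).

*Proof of (a).* A tilde marks quantities defined with $b$ replaced by zero. Lemmas 3 and 4 apply to $\tilde g$, with the same $U$. Reversing all errors reverses $\tilde g$, so $E\tilde g=0$ under (S). Thus $\Delta=g-\tilde g$ has mean $\mu$.

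Let $R=\lceil2L\rceil$. We work on $\mathcal N\cap\{\tilde T\le r/2\}$. By (11), truncation is then inactive for all $g^J$ and $\tilde g^J$ with $|J|\le R+2$. Write $e_l^J=\varepsilon_l+b(X_l)-g^J(X_l)$, and $J+k$ for $J\cup\{k\}$.

For $k\notin J$, subtract the estimating equations of $g^J$ and $g^{J+k}$ to obtain
$$g^J-g^{J+k}=n^{-1}\psi(e_k^J)(A_k^J)^{-1}\phi_k .$$
Here $A_k^J=\Sigma[D_l]$, where $D_l$ is the difference quotient of $\psi$ between $e_l^J$ and $e_l^{J+k}$ for $l\notin J+k$, and zero otherwise. Since $A_k^J\succeq I/8$,
$$(g^J-g^{J+k})(X_k)=\tau_k^J\psi(e_k^J),\qquad \tau_k^J=n^{-1}\langle\phi_k,(A_k^J)^{-1}\phi_k\rangle\le C\kappa, \tag{18}$$
and $\|g^J-g^{J+k}\|_*\le C\sigma\sqrt\kappa$.

We shall also use A3(3) conditionally, with $q=L^3$. For any family of $\exp\{O(L^2)\}$ pairs $(u,k)$, in which the random additive function $u$ is independent of $X_k$, it gives
$$|u(X_k)|\le\Gamma\|u\|_*\quad\text{for all pairs, w.o.p.} \tag{19}$$

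*Step 1: residuals do not accumulate at the kinks.* We claim that for each $z\ge1/n$, w.o.p.,
$$\sum_l\omega(e_l,z)\le\Gamma nz . \tag{20}$$
Let $q=\lceil L^2\rceil$ and $|J|\le q$, and fix all variables except $\varepsilon_J=(\varepsilon_l)_{l\in J}$. Take two values $\varepsilon_J,\varepsilon_J'$ for which $\mathcal N$ holds. By (10), the corresponding fits differ uniformly by at most
$$Cq\kappa|\varepsilon_J-\varepsilon_J'|_\infty\le|\varepsilon_J-\varepsilon_J'|_\infty/2 .$$
So on $\mathcal N$ the map $\varepsilon_J\mapsto e_J$ has an inverse that is 2-Lipschitz in the maximum norm. The law of $e_J$, restricted to $\mathcal N$, therefore has a density bounded by $C^{|J|}$. By (8),
$$E\Big\{1_{\mathcal N}\prod_{l\in J}\omega(e_l,z)\Big\}\le(Cz)^{|J|}.$$
Now expand the $q$th power of the sum in (20), using that $\omega$ is bounded. There are at most $\binom qs q^{q-s}$ partitions of $q$ positions into $s$ blocks. Hence
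$$E\Big\{1_{\mathcal N}\sum_l\omega(e_l,z)\Big\}^q\le C^q\sum_{s=1}^q\binom qs q^{q-s}(Cnz)^s\le C^q(q+Cnz)^q,$$
which proves (20).

*Step 2: comparison of leverages.* The following holds w.o.p., simultaneously for $k\notin J$, $|J|\le R+1$ and $z\in[1/n,2r]$. Suppose that $|e_l^{\{k\}}-e_l|\le z$ for $l\notin J+k$. Let $A_1,A_2$ be operators $\Sigma[D_l]$ whose weights satisfy:

- $D_k=0$, and $|D_l|\le\Lambda$ for $l\in J$;
- for the remaining $l$, $D_l$ is a difference quotient of $\psi$, or a value of $\psi'$, on $[e_l-z,e_l+z]$.

Then
$$n^{-1}\big|\langle\phi_k,(A_1^{-1}-A_2^{-1})\phi_k\rangle\big|\le\Gamma(\kappa z+\sigma^2). \tag{21}$$

To prove this, round $z$ up to a power of two, so that $O(L)$ values occur. Define $A^\pm=\Sigma[D_l^\pm]$ with $D_k^\pm=0$ and $D_l^\pm=\pm\Lambda$ for $l\in J$. For the other $l$, let $D_l^\pm$ be the supremum and infimum of $\psi'$ on $[e_l^{\{k\}}-2z,e_l^{\{k\}}+2z]$. These operators do not depend on the $k$th observation. The intervals lie within $c_0$ of $\varepsilon_l$, so
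$$I/8\preceq A^-\preceq A_1,A_2\preceq A^+ .$$
Put $Q=(A^-)^{-1}-(A^+)^{-1}$ if $A^-\succeq I/8$, and $Q=0$ otherwise. The left side of (21) is at most $n^{-1}\|Q^{1/2}\phi_k\|^2$. We have $\|Q\|\le8$ and, by (20),
$$\operatorname{tr}Q\le64\operatorname{tr}(A^+-A^-)\le C\kappa\Big\{|J|+\sum_l\omega(e_l,3z)\Big\}\le\Gamma\kappa nz .$$
The vector valued function $x\mapsto Q^{1/2}\phi_x$ is additive, with components $Q^{1/2}\ell_{j,x_j}$. Its squared $*$-norm is at most $C(\operatorname{tr}Q+K)$. So (19) gives (21).

*Step 3: the effect of one observation on another.* Let
$$\beta_s=\max\big\{|(g^J-g^{J+i})(X_k)|:\ |J|<s,\ i,k\notin J,\ i\ne k\big\}.$$
This is nondecreasing in $s$, and $\beta_{R+1}\le C\kappa$. For $|J|<s\le R$, (18) gives
$$(g^J-g^{J+i})(X_k)=(g^{J+k}-g^{J+i+k})(X_k)+\tau_k^J\psi(e_k^J)-\tau_k^{J+i}\psi(e_k^{J+i}).$$
The first term is at most $\Gamma\sigma\sqrt\kappa$ in absolute value, by (19). Also $|\psi(e_k^J)-\psi(e_k^{J+i})|\le\Lambda\beta_s$.

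Every fit that omits a subset of $J+i+k$ differs from $g$ by at most $(s+1)\beta_{s+1}$ at the design points outside $J+i+k$. We may thus bound $|\tau_k^J-\tau_k^{J+i}|$ by (21), with the set $J+i$ and $z=(s+1)\beta_{s+1}+1/n$. Altogether,
$$\beta_s\le\Gamma\sigma\sqrt\kappa+\Gamma\kappa\beta_{s+1}\le\Gamma\sigma\sqrt\kappa+\beta_{s+1}/2 .$$
Iterating $R$ times gives $\beta_1\le\Gamma\sigma\sqrt\kappa$ w.o.p. The same argument bounds $\tilde\beta_1$.

*Step 4: concentration of $\Delta$.* Put $\zeta=\sqrt\kappa\,(\sigma+\delta)$. Let $D_i$ now be the difference quotient of $\psi$ between $e_i$ and $\tilde e_i$, so that $|D_i-\psi'(\varepsilon_i)|\le\omega(\varepsilon_i,r)$. Subtracting the estimating equations gives
$$\sum_iD_i\{b(X_i)-\Delta(X_i)\}\phi_i=0 . \tag{22}$$
Hence $\|\Delta\|\le8\|n^{-1}\sum_iD_ib(X_i)\phi_i\|$.

With $\psi'(\varepsilon_i)$ in place of $D_i$, this sum has mean zero. Its norm is then at most $\Gamma\sqrt\kappa\,\delta$ w.o.p., by Burkholder's inequality and A3(3). The replacement costs at most $Cr\max_i|b(X_i)|\le\Gamma\sqrt\kappa\,\delta$. Indeed, for $\|u\|=1$, the Cauchy–Schwarz inequality and (9), applied to $u$ and to the constant function, give $n^{-1}\sum_i\omega(\varepsilon_i,r)|u(X_i)|\le Cr$.

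So $\|\Delta\|\le\Gamma\zeta$ w.o.p., and $\|\mu\|\le\Gamma\zeta$. Lemma 4, applied to $g$ and $\tilde g$, now yields $\|\Delta-\mu\|_*\le\Gamma\zeta$ w.o.p. By (11), the same bound holds for $\Delta^i=g^{\{i\}}-\tilde g^{\{i\}}$.

Put $\theta_i=(\Delta-\mu)(X_i)$ and $\bar e=\max_i|e_i-\tilde e_i|\le r$. By (18),
$$\theta_i=(\Delta^i-\mu)(X_i)+\tau_i^\emptyset\psi(e_i)-\tilde\tau_i^\emptyset\psi(\tilde e_i).$$
Apply (19) to the first term, and (21) with $J=\emptyset$ and $z=\bar e+\beta_1+\tilde\beta_1+1/n$ to the leverages. This gives $\max_i|\theta_i|\le\Gamma(\zeta+\kappa\bar e)$.

On the other hand, $e_i-\tilde e_i=(b-\mu)(X_i)-\theta_i$. So (19) gives $\bar e\le\Gamma(\delta+\|\mu\|_*)+\max_i|\theta_i|$. Combining the two bounds,
$$\max_i|\theta_i|\le\Gamma(\zeta+\kappa\|\mu\|_*)\quad\text{w.o.p.} \tag{23}$$

*Step 5: conclusion.* Take the inner product of (22) with $\ell=\ell_{j,x}$. By (23), w.o.p.,
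$$\Big|\frac1n\sum_i\psi'(\varepsilon_i)\ell(X_i)(b-\mu)(X_i)\Big|\le\frac1n\sum_i|\ell(X_i)|\Big\{\omega(\varepsilon_i,r)|(b-\mu)(X_i)|+\Gamma(\zeta+\kappa\|\mu\|_*)\Big\}.$$
The average on the left has expectation $\langle\ell,b-\mu\rangle=-\mu_j(x)$. By (8) and Lemma 1(b),
$$|\mu_j(x)|\le Cr(\delta+\|\mu\|_*)+\Gamma(\zeta+\kappa\|\mu\|_*).$$
Maximize over $j$ and $x$, add $\|\mu\|\le\Gamma\zeta$, and absorb the small multiples of $\|\mu\|_*$. We obtain $\|\mu\|_*\le\Gamma\zeta$. ∎

### A.4. Proof of Theorem 3.1

Put $S_i=Z_i\operatorname{sgn}(\hat\varepsilon_i)$, with $\operatorname{sgn}0=1$. These are i.i.d. uniform signs, independent of the data, and $Z_i|\hat\varepsilon_i|=S_i\hat\varepsilon_i$.

On $\mathcal N$, truncation is inactive, so $\bar m+g$ is a stationary point of the criterion (3). By (9), the criterion is strictly convex on the set of $u$ with $\max_i|u(X_i)-m(X_i)|\le c_0$, and $\bar m+g$ is interior to this set. Thus $\hat m=\bar m+g$ and $\hat\varepsilon_i=e_i$. The same reasoning gives $\hat m^*=\hat m+g^*$.

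This also proves Remark 3. Under (S), Huber's score satisfies A2, so its fit is within $r$ of $m$ at the design points w.o.p. Each restricted set then contains the stationary point and lies in a region of strict convexity.

Lemma 4 now gives, w.o.p. and without assuming (S),
$$\max_j\|\hat m_j-\bar m_j-\mu_j-U_j\|_\infty+\max_j\|\hat m_j^*-\hat m_j-U_j^*\|_\infty\le\Gamma\sigma\sqrt\kappa . \tag{24}$$

*(a)* Under (S), the sample $(X_i,Y_i^\#)$ has the law of the data. So the first bound in (24) holds for $\hat m^\#$, with $U^\#=n^{-1}\sum_iZ_i\psi(|\varepsilon_i|)\phi_i$. We have
$$U^\#-U^*=n^{-1}\sum_iZ_i\big\{\psi(|\varepsilon_i|)-\operatorname{sgn}(\hat\varepsilon_i)\psi(\varepsilon_i)\big\}\phi_i .$$
The coefficient in braces vanishes unless $\varepsilon_i$ and $\hat\varepsilon_i$ have different signs. W.o.p. this forces $|\varepsilon_i|\le r$, so all coefficients are at most $2\Lambda r$ in absolute value. Hoeffding's inequality given the data, with (7) and (9), yields $\max_j\|U_j^\#-U_j^*\|_\infty\le\Gamma r\sigma$ w.o.p. Lemma 5(a) now gives (6). The bound on $\bar m_j-m_j$ is Lemma 1(c).

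*(b)* Here $w=1$ and $\bar m=0$. W.o.p., all residuals of the three fits are smaller than $2$ in absolute value, so all three are least squares fits.

Condition on a design with $\|\Sigma[1]-I\|\le r$. Let $(P_{ik})$ be the hat matrix, $y_i=\sum_kP_{ik}\varepsilon_k$, and $u=\Sigma[1]^{-1}\ell_{j,x}$. The difference in (6) equals, w.o.p.,
$$n^{-1}\sum_iZ_iu(X_i)\big(|\varepsilon_i|-|\varepsilon_i-y_i|\big). \tag{25}$$
By orthogonality of the components, $\|\phi_i\|^2=1+\sum_j\|\ell_{j,X_{ij}}\|^2\asymp dK$, so $P_{ii}\asymp\kappa$. Also $n^{-2}\sum_iu(X_i)^2\asymp\sigma^2$.

W.o.p. $\max_i|y_i|\le1/2$. The variance of (25) given the data is then at least
$$\mathcal V=n^{-2}\sum_iu(X_i)^2y_i^2\,1(|\varepsilon_i|\ge1/2).$$
Given the design, $E\{y_i^21(|\varepsilon_i|\ge1/2)\}\ge P_{ii}/6$ and $Ey_i^4\le3P_{ii}^2$. Hence $E\mathcal V\ge c\sigma^2\kappa$ and $\|\mathcal V\|_2\le C\sigma^2\kappa$. By the Paley–Zygmund inequality, $\mathcal V\ge c\sigma^2\kappa$ with probability at least $c$. Apply the same inequality to the square of the Rademacher sum (25), whose fourth moment is at most three times its squared variance. This proves (b). ∎

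### A.5. Proof of Theorem 3.2

The following bound is a form of the Rademacher boundary estimate in [7, Lemma C.1]. We include the short proof.

**Lemma 6.** *Let $V=\max_l|\sum_ia_{li}S_i|$ over finitely many $l$, where $\sum_ia_{li}^2\ge v^2$ and $|a_{li}|\le\bar a$. Then for all $t$ and $z>0$,*
$$P(|V-t|\le z)\le(2z+4\bar a)\,EV/v^2 .$$

*Proof.* Add the negatives of the rows, so that the absolute value can be dropped. Put $\lambda=2z+4\bar a$. Let $\varphi'$ rise linearly from $0$ to $1$ on the interval of length $\lambda$ centered at $t$, and be constant on either side.

Let $l$ be a maximizing row, and let $V^{(i)}$ be the value of $V$ after reversing $S_i$. Then $V^{(i)}\ge V-2a_{li}S_i$. As $\varphi$ is nondecreasing and convex,
$$\varphi(V^{(i)})-\varphi(V)+2a_{li}S_i\varphi'(V)\ge2\lambda^{-1}a_{li}^2\,1(|V-t|\le z).$$
Sum over $i$ and take expectations. Since $V^{(i)}$ has the law of $V$, the left side gives $2E\{V\varphi'(V)\}\le2EV$. ∎

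Put
$$W=\max_j\|\hat m_j-m_j\|_\infty,\qquad W^*=\max_j\|\hat m_j^*-\hat m_j\|_\infty,$$
$$V=\max_{\ell\in\mathcal L}|\langle\ell,U\rangle|,\qquad V^*=\max_{\ell\in\mathcal L}|\langle\ell,U^*\rangle| .$$
By (7) and (24), w.o.p. $|W^*-V^*|\le\Gamma\sigma\sqrt\kappa$ and
$$|W-V|\le\eta:=\Gamma\sigma\sqrt\kappa+\max_j(\|\mu_j\|_\infty+\|b_j\|_\infty).$$
By Markov's inequality, w.o.p. the conditional probability given the data that $|W^*-V^*|>\Gamma\sigma\sqrt\kappa$ is at most $1/n$.

Let $G$ be the distribution function of $V^*$ given the data. Let $\mathcal H$ be the event that $\Sigma[\psi^2(\varepsilon_i)]$ is within $r$ of its mean; it holds w.o.p. On $\mathcal H$, the coefficients $a_{\ell i}=\ell(X_i)\psi(\varepsilon_i)/n$ satisfy $\sum_ia_{\ell i}^2\asymp\sigma^2$ and $|a_{\ell i}|\le C\sigma\sqrt\kappa$. By Hoeffding's inequality, the conditional mean of $V^*$ is at most $C\sigma\sqrt L$. This gives the bound on $\hat c$.

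By Lemma 6, on $\mathcal H$ the law $G$ gives mass at most
$$\varpi=C\sqrt L\,\eta/\sigma$$
to any interval of length $4\eta$. Note that $\varpi\ge1/n$. The definition of $\hat c$ gives, w.o.p.,
$$G(\hat c+\eta)\ge1-\alpha-1/n,\qquad G(\hat c-2\eta)\le1-\alpha+1/n .$$
Hence $|G(\hat c\pm\eta)-(1-\alpha)|\le2\varpi$. It follows that, w.o.p.,
$$G(V)<1-\alpha-2\varpi\ \Longrightarrow\ W\le\hat c\ \Longrightarrow\ G(V)\le1-\alpha+2\varpi . \tag{26}$$
It remains to show that $G(V)$ is nearly uniform.

Under (S), $G$ is exactly the distribution function of $V$ given $(X_i,|\varepsilon_i|)_{i\le n}$. The event $\mathcal H$ depends only on these variables, and on it the atoms of $G$ are at most $\varpi$. So the law of $G(V)$ is within $\varpi+P(\mathcal H^c)$ of the uniform law in Kolmogorov distance. Thus $\mathcal R_n\le C\varpi$. Lemmas 1(c) and 5(a) give $\eta\le\Gamma\sigma\sqrt\kappa+C\delta$, which proves (a).

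Without (S), we use two published results. Their constants depend only on the bounds for the variances.

1. Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^N$, with entries bounded by $B_n\ge1$ and average coordinate variances in $[c,C]$. The probabilities that $n^{-1/2}\sum\xi_i$ and the centered Gaussian vector with the same covariance give to a rectangle differ by at most $C\{B_n^2\log^7(Nn)/n\}^{1/6}$ [6, Proposition 2.1].
2. Take two centered Gaussian vectors in $\mathbb R^N$ with variances in $[c,C]$, whose covariances differ entrywise by at most $\vartheta$. The laws of their maxima differ by at most $C\vartheta^{1/3}\{1\vee\log(N/\vartheta)\}^{2/3}$ in Kolmogorov distance [5, Theorem 2].

Take $\xi_i=\{\pm\sqrt H\,\ell(X_i)\psi(\varepsilon_i)\}_{\ell\in\mathcal L}$, so that $B_n^2\le CdK$ and $\log N\le CL$. Apply the first result to the $\xi_i$, and to the $S_i\xi_i$ given data in $\mathcal H$. On $\mathcal H$, the two covariance matrices differ entrywise by at most $Cr$, so the second result applies.

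Thus the distribution function of $V$, and $G$ on $\mathcal H$, are both within $\Gamma\kappa^{1/6}$ of one continuous, nonrandom distribution function. The law of $G(V)$ is therefore within $\Gamma\kappa^{1/6}$ of the uniform law. By (26),
$$\mathcal R_n\le\Gamma\kappa^{1/6}+C\varpi .$$
Lemmas 1(c) and 5 give $\eta\le\Gamma\sigma\sqrt\kappa+C\delta_\infty$ under (I), and $\eta\le\Gamma\kappa+C\delta$ in general. As $\kappa/\sigma=d/\sqrt{nH}$, this proves (b) and (c). ∎
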